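# Large-Margin Machinery for Extremal Ensemble Kernels: The Optimality of Stripes

Claude

*Autonomous unpublished manuscript*

## Abstract

A kernel turns the support vector machine (SVM) into an infinite ensemble when it is the correlation function of a random binary hypothesis. This requirement is much stronger than positive definiteness, and few of its sharp consequences are known. In this paper, we describe the radial kernels that meet it in every dimension, and we identify an extremal one. Each nonconstant such kernel satisfies $K'(0)^2\int_0^\infty K(t)\,t\,dt\ge 2/(3\pi)$, with equality for the *stripe kernel*, which embodies infinitely many periodic perceptrons.

The result follows from a theorem about single hypotheses. Among all periodic binary functions with a given boundary area per unit volume, equally spaced stripes uniquely minimize the $H^{-1}$ norm, in every dimension. In dimensions two and three, they also minimize every positive mixture of screened Coulomb energies. As a consequence, we prove the lamellar ground-state conjecture for the sharp-interface Ohta–Kawasaki energy at equal volume fractions, and its counterparts for Yukawa, Riesz and thin-film dipolar interactions. The proof fits a large-margin Lipschitz classifier to the hypothesis, and uses the optimality conditions to split space into line segments.

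**Keywords:** ensemble learning, kernel, large margin, needle decomposition, stripe formation

## 1. Introduction

Lin and Li (2008) showed that SVM returns an infinite ensemble whenever its kernel embodies a set of binary hypotheses. They explained the stump, perceptron and Laplacian kernels in this way, but not the Gaussian radial basis function (RBF) kernel. Their work raises a general question: which RBF kernels are ensembles?

For real-valued features, Schoenberg (1938) showed that the radial kernels valid in every dimension are the mixtures of Gaussians. Binary features are more constrained. They decorrelate two inputs only by placing a decision boundary between them, and boundaries give the kernel a corner at the origin. Thus, a kernel that decays quickly must have a steep corner.

In this paper, we determine this trade-off exactly. We first show that radial ensemble kernels are generated by periodic hypotheses $u$ with values $\pm1$. The question then becomes geometric: for a given boundary area, how little weight can $u$ put on low frequencies? If $P(u)$ is the boundary area per unit volume, our main theorem gives

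$$\sum_{\xi}\frac{|\hat u(\xi)|^2}{|\xi|^2}\ \ge\ \frac{1}{12\,P(u)^2}\tag{1}$$

in every dimension, with equality only for parallel stripes of equal width. Stripes remain optimal when $|\xi|^2$ is replaced by $\mu+|\xi|^2$. This holds for all $\mu\ge0$ in dimensions two and three, and for $\mu\le P(u)^2$ in all dimensions.

The geometric question is also a long-standing problem in pattern formation. Block copolymers and magnetic films balance boundary area against a long-range repulsion, and they are observed to form stripes. To our knowledge, earlier proofs of global optimality need one dimension, a small or thin domain, an anisotropic model, or a nearly critical regime. Our theorem needs none of these assumptions.

The proof uses a tool from learning. We regard $u$ as a labeling, and choose the Lipschitz score that minimizes a margin loss. The optimality conditions divide space into segments on which the two classes are balanced. On each segment, we show that the loss is at most what a flat boundary would cost.

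We proceed as follows. Section 2 reviews ensemble kernels and connects them to periodic hypotheses. Section 3 develops the margin bound, and Section 4 uses it to prove that stripes are optimal. We return to kernels in Section 5, and conclude in Section 6.

## 2. Ensemble Kernels and Periodic Hypotheses

This section presents the two objects of the paper and what is known about each. We then show how to pass between them. Throughout, $D\ge2$ and $|\cdot|$ is the Euclidean norm.

### 2.1 Ensemble Kernels

We use Definition 1 of Lin and Li (2008), with the total weight of the hypotheses normalized to one.

**Definition 1** *A continuous function $K$ on $\mathbb R^D$ is an ensemble kernel if there is a jointly measurable random hypothesis $h:\mathbb R^D\to\{-1,+1\}$ with*
$$K(x-x')=\mathbb E\,h(x)h(x')\quad\text{for all }x,x'.$$

By Bochner's theorem, $K$ is the Fourier transform of a probability measure $\sigma_K$. Let $\theta$ be uniform on the unit sphere, and let $c_D=\mathbb E|\theta_1|$. The *boundary density* of $K$ is

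$$P(K)=\frac1{2c_D}\liminf_{t\downarrow0}\frac{1-\mathbb E K(t\theta)}{t}.$$

For a radial kernel, we write $K(t)$ for its value at distance $t$.

McMillan (1955) characterized binary correlation functions by an infinite family of matrix inequalities. Emery and Lantuéjoul (2026) and Emery et al. (2026) give recent accounts of this approach. The two familiar necessary conditions are positive definiteness and the triangle inequality for $1-K$.

### 2.2 Periodic Hypotheses

Let $\mathbb T$ be a flat torus of dimension $D$, and let $\langle\cdot\rangle$ denote the average over $\mathbb T$. A *periodic hypothesis* is a measurable $u:\mathbb T\to\{-1,+1\}$, with Fourier series $\sum_\xi\hat u(\xi)e^{i\xi\cdot x}$. Its boundary density $P(u)$ is the perimeter of $\{u=1\}$ divided by the volume of $\mathbb T$. For $\mu\ge0$, define

$$S_\mu(u)=\sum_\xi\frac{|\hat u(\xi)|^2}{\mu+|\xi|^2}=\sup_{v\in H^1(\mathbb T)}\big\langle 2uv-\mu v^2-|\nabla v|^2\big\rangle.\tag{2}$$

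When $\mu=0$, the term $\xi=0$ is zero if $\langle u\rangle=0$, and infinite otherwise. The maximizers in (2) are the solutions of $(\mu-\Delta)v=u$.

A *stripe pattern* is a hypothesis $\operatorname{sign}\sin(\pi P\,n\cdot x+a)$ with $|n|=1$. Its stripes have width $1/P$, its boundary density is $P$, and its value of $S_\mu$ is

$$S^*_\mu(P)=\frac8{\pi^2}\sum_{k=1,3,5,\dots}\frac1{k^2(\mu+\pi^2k^2P^2)}.$$

In particular, $S_0^*(P)=1/(12P^2)$.

The functional $\alpha P(u)+S_0(u)$ is the sharp-interface form of the energy of Ohta and Kawasaki (1986). Its minimizers on large domains have long been conjectured to be stripes. Earlier results on this and related energies fall into three groups.

- **One dimension and restricted domains.** Periodicity is known on the line (Müller, 1993; Giuliani et al., 2006). Stripes are also optimal for weak repulsion on a fixed torus (Sternberg and Topaloglu, 2011), and on thin domains (Morini and Sternberg, 2014).
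- **Bounds up to constants.** Inequality (1) is known with an unspecified constant (Choksi et al., 2008), and minimizers distribute their energy uniformly (Alberti et al., 2009).
- **Nearly critical models.** Stripes are optimal for rapidly decaying repulsions near the point where the uniform state stops being optimal. This was proved for anisotropic models (Giuliani and Seiringer, 2016; Daneri and Runa, 2019), and later for isotropic ones (Daneri and Runa, 2024).

### 2.3 Connecting Ensemble Kernels to Periodic Hypotheses

Every ensemble kernel can be approximated by periodic hypotheses, with almost no extra boundary.

**Lemma 2** *Let $K$ and $h$ be as in Definition 1, and let $u_L$ be the periodic extension of $h$ from $[0,L)^D$. As $L\to\infty$, the measures $\mathbb E\sum_\xi|\hat u_L(\xi)|^2\delta_\xi$ converge weakly to $\sigma_K$, and $\limsup\mathbb E P(u_L)\le P(K)$.*

**Proof** The measure has Fourier transform $K_L(z)=\mathbb E\langle u_L\,u_L(\cdot+z)\rangle$. A shift by $z$ moves at most a fraction $\|z\|_1/L$ of the cube outside itself. Hence $|K_L(z)-K(z)|\le2\|z\|_1/L$, which gives the weak convergence.

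For any periodic hypothesis, $1-u(x)u(x')=|u(x)-u(x')|$. The difference-quotient formula for the perimeter (see Galerne, 2011) therefore gives

$$2c_DP(u)=\lim_{t\downarrow0}t^{-1}\,\mathbb E_\theta\big\langle1-u\,u(\cdot+t\theta)\big\rangle .$$

By Fatou's lemma, $\mathbb EP(u_L)\le P(K)+O(1/L)$. ■

In the other direction, let $u$ be a periodic hypothesis of $n$ variables. Take an $n\times D$ standard Gaussian matrix $G$ and a uniform point $U$ of the torus. The hypotheses $h(x)=u(Gx+U)$ give the radial kernel

$$K_u(t)=\sum_\xi|\hat u(\xi)|^2e^{-|\xi|^2t^2/2},\tag{3}$$

which does not depend on $D$. These kernels play the role of the Gaussians in Schoenberg's theorem.

**Theorem 3** *A continuous function $K(t)$ is a radial ensemble kernel in every dimension if and only if it is a pointwise limit of mixtures of the kernels (3).*

**Proof** Mixtures of the kernels (3) are binary correlation functions. So are their pointwise limits, by compactness of $\{-1,+1\}^{\mathbb R^D}$. Continuity of $K$ makes the limiting random hypothesis continuous in probability, so it has a jointly measurable version.

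Conversely, apply Lemma 2 in dimension $D$, and dilate $u_L$ by the factor $\sqrt D$. The resulting mixture of kernels (3) is $\mathbb EK_L(tZ/\sqrt D)$, where $Z$ is standard Gaussian in $\mathbb R^D$. It differs from $\mathbb EK(t|Z|/\sqrt D)$ by $O(t\sqrt D/L)$. Take $L=D$ and let $D\to\infty$. ■

The averaging argument is elementary, and is similar to one that Naor and Regev (2014) used on the sphere. The difficult task is to optimize over $u$, which we address next.

## 3. Margin-Based Framework for Periodic Hypotheses

A lower bound on (2) needs a good test function $v$. A classical choice is a function of the distance to the boundary (Pólya, 1960). This choice fails for curved boundaries, because their neighborhoods can have too much volume. We replace the signed distance by the best Lipschitz score, in the spirit of the Lipschitz classifiers of von Luxburg and Bousquet (2004).

### 3.1 Turning the Stripe Profile into a Loss

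Fix $b>0$ and $\mu=\kappa^2\ge0$. Let $g$ be the odd $C^1$ function with

$$g'(r)=\frac{\sinh\big(\kappa(b-|r|)_+\big)}{\kappa\cosh(\kappa b)},$$

which means $g'(r)=(b-|r|)_+$ when $\mu=0$. Then $g''=\mu g-1$ on $(0,b)$, we have $\mu g(b)<1$, and $g'$ is log-concave.

**Definition 4** *Let $\beta=g'(0)^2$, $q=(g')^2$ and $Q=\int_{\mathbb R}q$. The stripe loss is*
$$W(r)=\beta-2g(r)+\mu g(r)^2 .$$

Multiplying the equation for $g$ by $2g'$ and integrating, we get

$$W(r)=q(r),\qquad W(-r)=q(r)+4g(r)\qquad\text{for }r\ge0.\tag{6}$$

Thus $W$ is a nonnegative $C^1$ margin loss that vanishes for $r\ge b$. When $\mu=0$, it equals the squared hinge loss on positive margins.

For a 1-Lipschitz score $d:\mathbb T\to\mathbb R$, the function $v=g(d)$ satisfies

$$2uv-\mu v^2=\beta-W(ud),\qquad|\nabla v|^2\le q(d)\le W(ud).\tag{7}$$

By (2), we conclude that

$$S_\mu(u)\ge\beta-2\langle W(ud)\rangle.\tag{8}$$

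Now let $u$ be a stripe pattern of width $2b$, and let $d$ be the signed distance to its boundary. Then $v$ solves $(\mu-\Delta)v=u$, both inequalities in (7) are equalities, and $\langle W(ud)\rangle=Q/(2b)$. Hence

$$S_\mu^*(P)=\beta-2QP\qquad\text{when }b=1/(2P).\tag{9}$$

A flat boundary therefore costs $Q$ per unit area. The key result of the framework is that no boundary costs more.

**Theorem 5** *Assume that $D\le3$ or $\mu b^2\le1/4$. For every periodic hypothesis $u$, there is a 1-Lipschitz score $d$ such that*
$$\langle W(ud)\rangle\le Q\,P(u).$$

The rest of this section proves the theorem. We may assume $P(u)<\infty$.

### 3.2 The Optimal Score and Its Needles

Clipping a score to $[-b,b]$ does not change its loss. By the Arzelà–Ascoli theorem, some $d:\mathbb T\to[-b,b]$ minimizes $\langle W(ud)\rangle$ among all 1-Lipschitz scores. The negative gradient of the loss at this score is

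$$f=2\big(u-\mu g(d)\big)g'(d).$$

It has the sign of $u$ where $|d|<b$, and vanishes elsewhere.

**Lemma 6** *The optimal score has the following properties.*

1. *We have $\langle f\rangle=0$, and $\langle f\tilde d\rangle\le\langle fd\rangle$ for every 1-Lipschitz $\tilde d$.*
2. *We have $W(ud)=0$ almost everywhere on $\{|d|=b\}$.*

**Proof** Differentiating the loss along $(1-t)d+t\tilde d$ at $t=0$ gives $\langle f(\tilde d-d)\rangle\le0$. The choices $\tilde d=d\pm1$ give $\langle f\rangle=0$.

For the second part, take a smooth $\varphi\ge0$. The score $d_\varepsilon=\min(d,b-\varepsilon\varphi)$ is 1-Lipschitz for small $\varepsilon$. With $c=1-\mu g(b)>0$, we have
$$g(b)-g(b-s)=cs^2/2+O(s^3)\quad\text{as }s\downarrow0.$$
The set $\{b-\varepsilon\varphi<d<b\}$ has measure $o(1)$, and the loss changes there by $O(\varepsilon^2)$. Therefore,

$$0\le\langle W(ud_\varepsilon)-W(ud)\rangle=c\,\varepsilon^2\big\langle(u-\mu g(b))\,\varphi^2\,1_{\{d=b\}}\big\rangle+o(\varepsilon^2).$$

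Since $\varphi$ is arbitrary, $u=1$ almost everywhere on $\{d=b\}$. By symmetry, $u=-1$ almost everywhere on $\{d=-b\}$. ■

The first part says that $d$ is a Kantorovich potential for transporting $f_-$ to $f_+$. We can thus apply the needle decomposition of Klartag (2017, Theorems 1.4 and 1.5), which we state for flat tori.

**Theorem 7** *(Klartag, 2017) Let $f$ be integrable on $\mathbb T$ with mean zero, and let $d$ maximize $\langle fd\rangle$ among 1-Lipschitz functions. There is a measurable set $\mathcal N\subseteq\mathbb T$, partitioned into open geodesic segments $I$ called needles, with the following properties.*

1. *The needles are the interiors of the maximal segments along which $d$ increases at unit speed. Almost everywhere outside $\mathcal N$, we have $f=0$.*
2. *The volume on $\mathcal N$ equals $\int m_I\,d\nu(I)$ for a measure $\nu$ on the needles. For almost every $I$, the measure $m_I$ has a positive smooth density $\rho$ on an open subinterval of $I$, and $\rho^{1/(D-1)}$ is concave.*
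3. *For almost every $I$, we have $\int f\,dm_I=0$.*

Such decompositions were used to compare perimeter with transport distance by Peletier and Röger (2009) and by Cavalletti and Farinelli (2021). Here the transport problem is not given in advance, but is selected by the margin loss.

We parametrize each needle by $x=d$, so that $\rho$ lives on an interval inside $(-b,b)$. Almost every needle also satisfies

$$\int_{x>s}f\rho\,dx\ge0\qquad\text{for all }s.\tag{10}$$

To see this, take an optimal transport plan from $f_-$ to $f_+$. By Kantorovich duality, it couples only pairs $(y,y')$ with $d(y')-d(y)=\operatorname{dist}(y,y')$. Almost every such pair lies in $\mathcal N$, and hence on a single needle. Thus $f$ has a nonnegative integral over the intersection of $\{d>s\}$ with any measurable union of needles. This proves (10) for rational $s$, and continuity gives the rest.

### 3.3 Charging the Loss to the Boundary

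We need one estimate for a single jump on the real line. It says that when the density is uneven, moving the zero of the score compensates for the extra volume. The proof is in Appendix A.

**Lemma 8** *Let $\varrho(x)=(1+kx)_+^2$ with $k\in\mathbb R$, or let $\varrho(x)=e^{Hx}$ with $H\in\mathbb R$. In the second case, assume $\mu b^2\le1/4$. Then*
$$\inf_{\delta\in\mathbb R}\Phi(\delta)\le Q,\qquad\text{where}\quad\Phi(\delta)=\int_{\mathbb R}W\big(x\operatorname{sign}(x-\delta)\big)\,\varrho(x-\delta)\,dx.$$

A needle may cross the boundary many times. The next lemma divides its loss among the crossings.

**Lemma 9** *Assume that $D\le3$ or $\mu b^2\le1/4$. Consider a needle that satisfies (10) and parts 2 and 3 of Theorem 7. Suppose that $u$ is piecewise constant on it, with a locally finite set $J$ of jumps. Then*
$$\int W\big(u(x)x\big)\rho(x)\,dx\le Q\sum_{z\in J}\rho(z).$$

**Proof** The measures $f_-\rho\,dx$ and $f_+\rho\,dx$ have equal mass. By (10), their monotone coupling uses only pairs $x<x'$ with $u(x)=-1$ and $u(x')=1$. Assign each pair to the first jump to the right of $x$, which lies between $x$ and $x'$.

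Let $w_z(x)\in[0,1]$ be the fraction of the mass at $x$ that is assigned to the jump $z$. Because $f\ne0$ on the needle, $\sum_zw_z=1$ almost everywhere. Moreover,

$$\int w_zf\rho\,dx=0,\qquad u(x)=\operatorname{sign}f(x)=\operatorname{sign}(x-z)\ \text{ where }w_z(x)>0.\tag{11}$$

Fix $z$ and a shift $s\in\mathbb R$. The loss $W(ux)=\beta-2ug(x)+\mu g(x)^2$ is a convex function of $g(x)$. Hence

$$W(ux)\le W\big(u\cdot(x+s)\big)+f(x)\chi(x),\qquad\chi(x)=\int_0^s\frac{g'(x+t)}{g'(x)}\,dt.$$

Log-concavity of $g'$ makes the integrand nonincreasing in $x$ for $t>0$, and nondecreasing for $t<0$. Thus $\chi$ is nonincreasing on $(-b,b)$ for either sign of $s$. By (11),

$$\int w_zf\chi\rho\,dx=\int w_zf\,\big(\chi-\chi(z)\big)\rho\,dx\le0.$$

Next, $\log\rho$ is concave, and $\sqrt\rho$ is concave when $D\le3$. The corresponding tangent at $z$ gives $\rho(x)\le\rho(z)\varrho(x-z)$ for a function $\varrho$ allowed in Lemma 8. Since $W\ge0$ and $w_z\le1$,

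$$\int w_zW(ux)\rho\,dx\le\rho(z)\int_{\mathbb R}W\big((x+s)\operatorname{sign}(x-z)\big)\varrho(x-z)\,dx=\rho(z)\,\Phi(z+s).$$

Take the infimum over $s$, apply Lemma 8, and sum over $z$. ■

**Proof of Theorem 5** Choose mollifications $u_j$ of $u$ with $\sum_j\|u_j-u\|_1<\infty$. They satisfy $\langle|\nabla u_j|\rangle\le2P(u)$. On almost every needle, $u_j\to u$ in $L^1(m_I)$. Define
$$V_I=\liminf_j\int|\nabla u_j|\,dm_I.$$
By Fatou's lemma, $\int V_I\,d\nu\le2P(u)\operatorname{vol}(\mathbb T)$, so $V_I$ is finite for almost every $I$.

The weighted total variation on an interval is lower semicontinuous. Thus, on almost every needle, $u$ has a piecewise constant version with $2\sum_{z\in J}\rho(z)\le V_I$. Since $\rho$ is positive and continuous, $J$ is locally finite. Lemma 9 now gives
$$\int_{\mathcal N}W(ud)\le\frac Q2\int V_I\,d\nu\le Q\,P(u)\operatorname{vol}(\mathbb T).$$

Almost everywhere outside $\mathcal N$, we have $f=0$ and hence $|d|=b$. The loss vanishes there by Lemma 6. ■

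## 4. Optimality of Stripes

We now derive the main theorem from the margin bound, and apply it to the energies of Subsection 2.2.

### 4.1 The Sharp Inequality

**Theorem 10** *Let $u$ be a periodic hypothesis with $P=P(u)\in(0,\infty)$, and let $\mu\ge0$. If $D\le3$ or $\mu\le P^2$, then*
$$S_\mu(u)\ge S^*_\mu(P).$$
*Equality holds if and only if $u$ is a stripe pattern, up to a null set. In particular, (1) holds in every dimension.*

**Proof** Take $b=1/(2P)$, so that $\mu\le P^2$ means $\mu b^2\le1/4$. The inequality follows from (8), (9) and Theorem 5.

Suppose that equality holds. Then $v=g(d)$ maximizes (2). It therefore solves $(\mu-\Delta)v=u$, and is $C^1$ by elliptic regularity. Both inequalities in (7) are equalities almost everywhere. By (6), we get $uv\ge0$ almost everywhere, and by continuity

$$|\nabla v|^2=\beta-2|v|+\mu v^2\qquad\text{everywhere.}\tag{12}$$

Lift $v$ to $\mathbb R^D$, and consider a component $\Omega$ of $\{v>0\}$. On $\Omega$, the function $v$ is analytic and $\Delta v=-y$, where $y=1-\mu v>0$. Taking the gradient and the Laplacian of (12) gives

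$$\nabla^2v\,\nabla v=-y\,\nabla v,\qquad\|\nabla^2v\|_F^2+\mu|\nabla v|^2=y^2+\mu|\nabla v|^2 .$$

Where $\nabla v\ne0$, the Hessian thus has the eigenvalue $-y$ and Frobenius norm $y$. It must equal $-y\,nn^T$ with $n=\nabla v/|\nabla v|$. It follows that $n$ is locally constant, so $v$ is locally a function of $n\cdot x$. Such points exist in $\Omega$ because $\Delta v\neq 0$.

By (12) and analyticity, $v=\bar g(n\cdot x-a)$ on all of $\Omega$ for some $a$, where $\bar g$ is the analytic continuation of $g$ from $(0,b)$. The function $\bar g$ is positive exactly on $(0,2b)$. Since $v$ vanishes on $\partial\Omega$, the set $\Omega$ is a slab of width $2b$.

The same argument applies to $\{v<0\}$. By (12), $\nabla v\ne0$ on $\{v=0\}$, so the slabs alternate in sign and fill space. ■

The theorem has a direct meaning for learning. With $\tau=1/\mu$, it reads

$$\min_v\big\langle(u-v)^2+\tau|\nabla v|^2\big\rangle\le2P\sqrt\tau\,\tanh\frac1{2P\sqrt\tau}.$$

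The weaker bound $2P\sqrt\tau$ follows from the semigroup argument of Ledoux (1994), which underlies learning guarantees based on surface area (Klivans et al., 2008). In its range of parameters, Theorem 10 identifies the hardest concept for regularized least squares at a given boundary area.

### 4.2 Ground States

The optimal pattern in Theorem 10 does not depend on $\mu$, so we can integrate over $\mu$. Let $\omega$ be a nonzero positive measure on $[0,\infty)$ for which
$$m(\lambda)=\int\frac{d\omega(\mu)}{\mu+\lambda}$$
is finite for $\lambda>0$. For $\alpha>0$, define

$$E(u)=\alpha P(u)+\sum_\xi m(|\xi|^2)\,|\hat u(\xi)|^2,\qquad e(P)=\alpha P+\int S^*_\mu(P)\,d\omega(\mu).$$

Here $e(P)$ is the energy of stripes of width $1/P$, and $e(0)=m(0)\in(0,\infty]$ is the energy of a constant hypothesis.

**Theorem 11** *Assume that $D\le3$, or that $m(\lambda)=1/\lambda$.*

1. *On every flat torus, $E(u)\ge\min_{P\ge0}e(P)$. Equality is possible only for stripe patterns and constants.*
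2. *If $P^*>0$ minimizes $e$, the bound is attained on every cubic torus whose side is a multiple of $2/P^*$.*
3. *On cubic tori of side $L$, the minimum of $E$ tends to $\min e$ as $L\to\infty$.*

**Proof** The function $e$ is continuous with values in $(0,\infty]$, and tends to infinity with $P$. It therefore has a minimum. If $P(u)=0$, then $u$ is constant. If $0<P(u)<\infty$, integrating Theorem 10 gives $E(u)\ge e(P(u))$. Equality then forces $S_\mu(u)=S_\mu^*(P(u))$ for some $\mu$, so $u$ is a stripe pattern. The last two parts hold because a cubic torus of side $L$ carries stripes of density $2j/L$ for every positive integer $j$. ■

The theorem covers the following interactions, at every strength $\alpha$.

- **Coulomb:** $m=|\xi|^{-2}$, in every dimension. This is the Ohta–Kawasaki energy, and the optimal width is $(6\alpha)^{1/3}$.
- **Yukawa and Riesz:** $m=(\mu+|\xi|^2)^{-1}$, and $m=|\xi|^{-a}$ with $0<a<2$, for $D\le3$.
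- **Dipolar:** for a perpendicularly magnetized film of thickness $\ell$, where $D=2$,
$$m=\frac{1-e^{-\ell|\xi|}}{\ell|\xi|}=\frac1{\pi\ell}\int_{\mathbb R}\frac{1-\cos\ell k}{k^2+|\xi|^2}\,dk.$$

## 5. Stripe Kernel

We next transfer the result from single hypotheses to infinite ensembles.

### 5.1 Formulation and Extremality

We begin with shift-invariant kernels in a fixed dimension.

**Theorem 12** *Let $K$ be an ensemble kernel on $\mathbb R^D$ with $P=P(K)\in(0,\infty)$, and let $\mu\ge0$. If $D\le3$ or $\mu\le P^2$, then*
$$\int\frac{d\sigma_K(\xi)}{\mu+|\xi|^2}\ge S_\mu^*(P).$$
*Stripe patterns of width $1/P$, with uniform direction and phase, attain equality.*

**Proof** Let $\mu>0$ and $b=1/(2P)$. By (8) and Theorem 5, the hypotheses of Lemma 2 satisfy $S_\mu(u_L)\ge\beta-2QP(u_L)$. Take expectations, let $L\to\infty$, and use (9). Monotone convergence gives the case $\mu=0$.

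For random stripes, $1-K(z)=2Pc_D|z|$ when $|z|$ is small, so $P(K)=P$. The integral equals $S^*_\mu(P)$ by the Fourier series of a stripe pattern. ■

A kernel that works in all dimensions is obtained by applying (3) to a square wave.

**Definition 13** *The stripe kernel with parameter $P$ is*
$$K^*_P(t)=\frac8{\pi^2}\sum_{k=1,3,5,\dots}\frac1{k^2}\,e^{-\pi^2k^2P^2t^2/2}.$$

It embodies the hypotheses $\operatorname{sign}\sin(\pi P\,Z\cdot x+a)$, with a standard Gaussian vector $Z$ and a uniform phase $a$. Its slope at the origin is $-s$, where $s=P\sqrt{8/\pi}$. As $P\to0$, the function $(K_P^*-1)/s$ tends to $-t$, the simplified perceptron kernel of Lin and Li (2008).

The kernel itself is known from one-bit quantized embeddings (Boufounos and Rane, 2013). The following theorem establishes its extremal role.

**Theorem 14** *Let $K$ be a radial ensemble kernel in every dimension, with $s=-K'(0+)\in(0,\infty)$. Let $P=s\sqrt{\pi/8}$, so that $K_P^*$ has the same slope. For $0\le\mu\le P^2$,*
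$$\int_0^\infty K(t)\,e^{-\mu t^2/2}\,t\,dt\ \ge\ \int_0^\infty K^*_P(t)\,e^{-\mu t^2/2}\,t\,dt.$$
*In particular,*
$$K'(0+)^2\int_0^\infty K(t)\,t\,dt\ \ge\ \frac2{3\pi},\tag{13}$$
*with equality for the stripe kernel.*

**Proof** By Schoenberg's theorem, $K(t)=\mathbb Ee^{-\Lambda t^2/2}$ for a random variable $\Lambda\ge0$. The left side is $\mathbb E(\mu+\Lambda)^{-1}$, and the right side is $S_\mu^*(P)$.

In dimension $D$, the measure $\sigma_K$ is the law of $\sqrt\Lambda\,Z$ for an independent standard Gaussian $Z$. The boundary density is $P_D=s/(2c_D)$. Since $c_D\sqrt D\to\sqrt{2/\pi}$, we have $P_D/\sqrt D\to P$. For $0<\mu<P^2$ and large $D$, Theorem 12 with parameter $D\mu$ gives

$$\mathbb E\frac1{\mu+\Lambda|Z|^2/D}\ge D\,S^*_{D\mu}(P_D)=S^*_\mu\big(P_D/\sqrt D\big).$$

Let $D\to\infty$. The endpoints $\mu=0$ and $\mu=P^2$ follow by taking limits in $\mu$. Finally, $s^2S_0^*(P)=2/(3\pi)$. ■

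### 5.2 Discussion on Radial Basis Function Kernels

Table 1 evaluates (13) for four kernels that are positive definite in every dimension. For comparison, the triangle inequality gives $K(t)\ge(1-st)_+$, and hence the constant $1/6$.

| kernel | $K(t)$ | left side of (13) | ensemble kernel |
|---|---|---|---|
| Gaussian-RBF | $e^{-t^2}$ | $0$ | no |
| stripe | $K_P^*(t)$ | $2/(3\pi)\approx0.212$ | yes |
| sign of a Gaussian field | $\frac2\pi\arcsin e^{-t^2}$ | $(4\ln2)/\pi^2\approx0.281$ | yes |
| Euclidean Laplacian | $e^{-t}$ | $1$ | yes |

Table 1: Slope and decay of radial kernels

The new condition is not implied by the two familiar ones.

**Theorem 15** *There is a mixture of Gaussians $K$ such that $1-K(|x-x'|)$ is a metric in every dimension, but (13) fails.*

**Proof** Take $K^*=K_P^*$ with $\pi^2P^2=2$, and let
$$K=K^*+\varepsilon w,\qquad w(t)=2e^{-4t^2}-e^{-t^2}-e^{-9t^2}.$$
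For small $\varepsilon>0$, the function $K$ is a mixture of Gaussians with the same slope as $K^*$. Since $\int_0^\infty w(t)\,t\,dt=-11/36$, inequality (13) fails.

It remains to show that $K$ is convex, because an increasing concave transform of a metric that vanishes at zero is a metric. Poisson summation and the Jacobi triple product give

$$-(K^*)'(t)=\frac4{\pi^{3/2}}\prod_{j\ge1}(1-r^{2j})(1-r^{2j-1})^2,\qquad r=e^{-\pi^2/(4t^2)}.$$

Thus $(K^*)''>0$ on $(0,\infty)$. Near zero, $w''>0$ because $w''(0)=4$. Away from zero, $|w''|/(K^*)''$ is bounded, since both functions have order $t^2e^{-t^2}$ at infinity. Hence $K''\ge0$ for small $\varepsilon$. ■

## 6. Conclusion

We described the radial ensemble kernels through periodic hypotheses, and found the exact trade-off between their slope and their integrated decay. The stripe kernel attains it. The result rests on a margin bound, which shows that no decision boundary costs a Lipschitz classifier more per unit area than a flat one. The same bound proves that stripes are the ground states of the sharp-interface Coulomb energy in every dimension, and of all mixtures of screened Coulomb energies in dimensions two and three.

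Some questions remain open. We have not proved Theorem 10 when $D\ge4$ and $\mu>P^2$. We also do not know whether the comparison in Theorem 14 holds pointwise, as $K(t)\ge K_P^*(t)$. Finally, Theorem 3 describes ensemble kernels through their generators, and does not give a finite test for membership.

## Appendix A. Proof of Lemma 8

By reflection, we may assume $H\ge0$ and $k\ge0$. For $\delta\ge0$, (6) gives

$$\Phi(\delta)=\int_{\mathbb R}q(x)\varrho(x-\delta)\,dx+4\int_0^\delta g(x)\varrho(x-\delta)\,dx.\tag{14}$$

### A.1 Exponential Densities

After rescaling, $b=1$ and $\kappa\le1/2$. Write $p=g'(0)=\tanh(\kappa)/\kappa$, with the limiting values understood at $\kappa=0$. On $[0,1]$,
$$\frac{1-r}{\cosh\kappa}\le g'(r)\le p(1-r).$$
Hence $g(x)\le px$ for $x\ge0$, $g(1)\le p/2$, and

$$\frac Qp\ge\frac23\cdot\frac{2\kappa}{\sinh2\kappa}\ge\frac2{3\sinh1}>0.56.$$

If $H\ge3.6$, let $\delta\to\infty$. Then $\Phi(\delta)\to4g(1)/H\le2p/3.6<Q$.

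If $H\le3.6$, take $\delta=QH/(4p)$. From (14),

$$e^{H\delta}\big(\Phi(\delta)-Q\big)=\int q(x)(\cosh Hx-1)\,dx-\int_0^\delta\big(QH-4g(x)\big)e^{Hx}\,dx.$$

The second integral is at least $\int_0^\delta(QH-4px)\,dx=Q^2H^2/(8p)\ge0.07\,QH^2$.

For the first integral, note that $q(x)/(1-|x|)^2$ is nonincreasing in $|x|$. Thus $|x|$ is stochastically smaller under the density $q/Q$ than under $\frac32(1-|x|)_+^2$. The first integral is therefore at most

$$6Q\sum_{j\ge1}\frac{H^{2j}}{(2j+3)!}\le\frac{QH^2}{20}\left(1+\frac{H^2/42}{1-H^2/72}\right)\le0.069\,QH^2.$$

Hence $\Phi(\delta)\le Q$.

### A.2 Quadratic Densities

We first reduce all values of $\mu$ and $b$ to a single model. Because $\mu\beta=\tanh^2(\kappa b)\le1$, for $r\ge0$ we have
$$g'(r)^2=\beta-2g+\mu g^2\le(\beta-g)^2/\beta.$$
Also $\beta=g(b)(2-\mu g(b))\ge g(b)$, so $g'\le(\beta-g)/\sqrt\beta$. It follows that

$$g(r)\le\beta\big(1-e^{-r/\sqrt\beta}\big),\qquad Q=2\int_0^bg'\,dg\le\beta^{3/2}.$$

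Measure length in units of $\ell=Q/\beta\le\sqrt\beta$, and rescale $k$ and $\delta$ accordingly. Then $g(\ell x)/\beta\le1-e^{-x}$ for $x\ge0$.

The function $\phi(x)=q(\ell x)/\beta$ is an even log-concave probability density with $\phi(0)=1$. As $|x|$ grows, $\phi(x)-e^{-2|x|}$ is therefore first nonnegative and then nonpositive, and its integral is zero. For a convex $F$, the sum $F(x)+F(-x)$ is nondecreasing in $|x|$, so $\int\phi F\le\int e^{-2|x|}F$. Since $\varrho$ is convex, (14) gives $\Phi/Q\le A+B$, where

$$A=\int_{\mathbb R}e^{-2|x|}\big(1+k(x-\delta)\big)_+^2\,dx,\qquad B=4\int_0^\delta(1-e^{-x})\big(1+k(x-\delta)\big)_+^2\,dx.$$

If $k=0$, take $\delta=0$. If $k\ge4/3$, let $\delta\to\infty$, so that $A\to0$ and $B\le4/(3k)\le1$.

For $0<k\le4/3$, take $\delta=k/2\le2/3$, and put $z=k^2/2<1$. Direct integration gives
$$A=1-z+z^2-\tfrac z2\,e^{k-2/k}.$$
On $[0,2/3]$ we have $1-e^{-x}\le x-\frac25x^2$. Substituting $x=\delta t$, we obtain

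$$B\le2z\left(\frac12-\frac z3+\frac{z^2}{12}\right)-\frac25zk\left(\frac13-\frac z6+\frac{z^2}{30}\right).$$

Dropping the term $z^2/30$ and adding, we get $A+B-1\le z\,(R(k)-T(k))$, where

$$R(k)=\frac{k^4}{24}+\frac{k^3}{30}+\frac{k^2}6-\frac{2k}{15},\qquad T(k)=\frac12e^{k-2/k}.$$

The polynomial $R$ is convex on $[0,\infty)$, with
$$R(0)=0,\qquad R(0.6)<0,\qquad R(0.7)<0.01,\qquad R(4/3)<0.33.$$
The function $T$ is positive and increasing. It is also convex, because $(1+2/k^2)^2>4/k^3$. We check $R\le T$ on three intervals.

- On $(0,0.6]$, we have $R\le0<T$.
- On $[0.6,0.7]$, we have $R<0.01<0.03<T(0.6)\le T$.
- On $[0.7,4/3]$, the tangent at $k=1$ gives $T(k)\ge(3k-2)/(2e)$. This line exceeds $0.018$ at $k=0.7$ and $0.36$ at $k=4/3$. By convexity of $R$, it lies above $R$ on the whole interval.

Thus $A+B\le1$, which completes the proof. ■

## References

G. Alberti, R. Choksi, and F. Otto. Uniform energy distribution for an isoperimetric problem with long-range interactions. *Journal of the American Mathematical Society*, 22, 2009.

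P. T. Boufounos and S. Rane. Efficient coding of signal distances using universal quantized embeddings. In *Data Compression Conference*, 2013.

F. Cavalletti and S. Farinelli. Indeterminacy estimates and the size of nodal sets in singular spaces. *Advances in Mathematics*, 389, 2021.

R. Choksi, S. Conti, R. V. Kohn, and F. Otto. Ground state energy scaling laws during the onset and destruction of the intermediate state in a type I superconductor. *Communications on Pure and Applied Mathematics*, 61, 2008.

S. Daneri and E. Runa. Exact periodic stripes for minimizers of a local/nonlocal interaction functional in general dimension. *Archive for Rational Mechanics and Analysis*, 231, 2019.

S. Daneri and E. Runa. A rigorous approach to pattern formation for isotropic isoperimetric problems with competing nonlocal interactions. Preprint, 2024.

X. Emery and C. Lantuéjoul. On the compatibility between the spatial moments and the codomain of a real random field. arXiv:2602.03740, 2026.

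X. Emery, C. Lantuéjoul, N. Mery, and M. Maleki. Towards a complete characterization of indicator variograms and madograms. arXiv:2601.19800, 2026.

B. Galerne. Computation of the perimeter of measurable sets via their covariogram. Applications to random sets. *Image Analysis and Stereology*, 30, 2011.

A. Giuliani, J. L. Lebowitz, and E. H. Lieb. Ising models with long-range antiferromagnetic and short-range ferromagnetic interactions. *Physical Review B*, 74, 2006.

A. Giuliani and R. Seiringer. Periodic striped ground states in Ising models with competing interactions. *Communications in Mathematical Physics*, 347, 2016.

B. Klartag. Needle decompositions in Riemannian geometry. *Memoirs of the American Mathematical Society*, 249(1180), 2017.

A. R. Klivans, R. O'Donnell, and R. A. Servedio. Learning geometric concepts via Gaussian surface area. In *Foundations of Computer Science*, 2008.

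M. Ledoux. Semigroup proofs of the isoperimetric inequality in Euclidean and Gauss space. *Bulletin des Sciences Mathématiques*, 118, 1994.

H.-T. Lin and L. Li. Support vector machinery for infinite ensemble learning. *Journal of Machine Learning Research*, 9:285–312, 2008.

B. McMillan. History of a problem. *Journal of the Society for Industrial and Applied Mathematics*, 3, 1955.

M. Morini and P. Sternberg. Cascade of minimizers for a nonlocal isoperimetric problem in thin domains. *SIAM Journal on Mathematical Analysis*, 46, 2014.

S. Müller. Singular perturbations as a selection criterion for periodic minimizing sequences. *Calculus of Variations and Partial Differential Equations*, 1, 1993.

A. Naor and O. Regev. Krivine schemes are optimal. *Proceedings of the American Mathematical Society*, 142, 2014.

T. Ohta and K. Kawasaki. Equilibrium morphology of block copolymer melts. *Macromolecules*, 19, 1986.

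M. A. Peletier and M. Röger. Partial localization, lipid bilayers, and the elastica functional. *Archive for Rational Mechanics and Analysis*, 193, 2009.

G. Pólya. Two more inequalities between physical and geometrical quantities. *Journal of the Indian Mathematical Society*, 24, 1960.

I. J. Schoenberg. Metric spaces and completely monotone functions. *Annals of Mathematics*, 39, 1938.

P. Sternberg and I. Topaloglu. On the global minimizers of a nonlocal isoperimetric problem in two dimensions. *Interfaces and Free Boundaries*, 13, 2011.

U. von Luxburg and O. Bousquet. Distance-based classification with Lipschitz functions. *Journal of Machine Learning Research*, 5, 2004.
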